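# Local Linear Estimation of Conditional Third Central Moment: A Short Proof and a Corrected Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the conditional bias and variance of Fang and Yu's estimator of the conditional third central moment from a single mean square approximation. The result holds at interior points of a compact design interval, for a positive Lipschitz design density, six smooth conditional moments and any bounded symmetric probability kernel with finite variance. As in their paper, the mean is undersmoothed and the second bandwidth is of order $n^{-1/5}$. Their bias formula is confirmed. Their variance formula is false in general, and we prove the correct one, which is $2/5$ of the published value for normal errors.

**Keywords:** Asymptotic variance, conditional third central moment, local linear estimator, mean square approximation.

**AMS Subject Classification:** 62G05.

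## §1. Introduction

A conditional central moment can be estimated by applying local polynomial regression (Fan and Gijbels (1996)) twice, first to the responses and then to a power of the residuals. For the variance function this was studied by Ruppert, Wand, Holst and Hössjer (1997) and Fan and Yao (1998), and there the estimation of the mean has no first order effect. Martins-Filho and Yao (2006) applied V- and U-statistics to conditional variance, skewness and kurtosis. Fang and Yu (2011, Theorem 3.1) gave formulas for the conditional bias and variance of the smoothed cubed residuals.

**That theorem cannot be proved as printed, because its variance constant is wrong.** We prove its bias formula unchanged and its variance formula with the correct constant. The estimator, the range of bandwidths, the class of kernels and the error terms are the same. The correction is the local form of a classical fact: the variance of the sample third central moment is governed by $\varepsilon^3-3\sigma^2\varepsilon$ rather than $\varepsilon^3$, where $\varepsilon$ is the centred observation (Cramér (1946)). We claim no priority for the form of this constant.

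Fang and Yu split the error into five terms and a remainder, and split one of these into three more. Completing their argument would also require their pointwise expansion to be justified at all design points, and their bounds in probability to be turned into bounds on moments. We work in conditional mean square from the start. This leaves one remainder, bounded by Hölder's inequality, and one double sum. Bias and variance then follow together, and no uniform convergence rate is needed. The equivalent kernel idea is standard (Fan and Gijbels (1996)), and the count of covariances in the double sum is that of Hoeffding (1948).

Section 2 defines the estimator and Section 3 states the theorem. Section 4 gives the resulting bandwidth, and Section 5 gives counterexamples to the published variance. The proof is in the Appendix.

## §2. Model and Estimator

Let $(X_i,U_i)$, $i=1,\dots,n$, be independent copies of a real pair $(X,U)$, and let $\mathcal U=\{U_1,\dots,U_n\}$. Put $m(x)=\mathsf E(X|U=x)$ and $\varepsilon_i=X_i-m(U_i)$. Write $\sigma^2(x)$, $\gamma_3(x)$ and $\gamma_4(x)$ for the second, third and fourth moments of $\varepsilon_i$ given $U_i=x$, and let $\omega(x)=\mathsf{Var}(\varepsilon_i^3|U_i=x)$.

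For a kernel $K$, a centre $x$ and a bandwidth $h$, set $K_h(\cdot)=K(\cdot/h)/h$ and

$$t_j=\frac{U_j-x}{h},\qquad k_j=\frac{K(t_j)}{nh},\qquad s_r=\sum_{j=1}^n k_jt_j^r,\qquad S=\begin{pmatrix}s_0&s_1\\ s_1&s_2\end{pmatrix}.$$

The local linear weights are

$$\ell_j(x,h)=k_j(a+bt_j),\qquad (a,b)^\tau=S^{-1}(1,0)^\tau .$$

They satisfy

$$\sum_j\ell_j=as_0+bs_1=1,\qquad \sum_j\ell_jt_j=as_1+bs_2=0. \tag{2.1}$$

If $S$ is singular we set $a=b=0$ instead. With probability tending to one, this occurs in none of the fits below. The estimator in (2.5)–(2.6) of Fang and Yu (2011), with degree one, is

$$\widehat\gamma_3(u)=\sum_{i=1}^n w_i[X_i-\widehat m(U_i)]^3,\qquad w_i=\ell_i(u,h_2),\qquad \widehat m(x)=\sum_{j=1}^n\ell_j(x,h_1)X_j. \tag{2.2}$$

## §3. Asymptotic Properties

Let $\mu_2=\int t^2K(t)\,\mathrm dt$ and $\nu_0=\int K^2(t)\,\mathrm dt$. We keep Fang and Yu's numbering of the conditions. Their (C2), a further moment bound, and (C3), on third derivatives, are not needed.

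(C1) The support of $U$ is a compact interval $I$, on which its density $f$ is positive and Lipschitz.

(C4) For $k\le 6$, the function $x\mapsto\mathsf E(X^k|U=x)$ belongs to $C^2(I)$.

(C5) The bandwidths are nonrandom, with $nh_1^{5/3}\to\infty$, $nh_1^5\to0$ and $h_2\asymp n^{-1/5}$.

(C6) The kernel $K$ is an even, bounded probability density with $\mu_2<\infty$.

**Theorem 3.1** Assume (C1) and (C4)–(C6), and let $u$ be an interior point of $I$. Then

$$\mathsf E(\widehat\gamma_3(u)-\gamma_3(u)|\mathcal U)=\frac{h_2^2\mu_2}{2}\gamma_3^{(2)}(u)+o_p(h_2^2), \tag{3.1}$$

$$\mathsf{Var}(\widehat\gamma_3(u)-\gamma_3(u)|\mathcal U)=\frac{\omega_*(u)\nu_0}{nh_2f(u)}+o_p[(nh_2)^{-1}], \tag{3.2}$$

where

$$\omega_*(u)=\mathsf{Var}(\varepsilon_1^3-3\sigma^2(u)\varepsilon_1|U_1=u)=\omega(u)-6\sigma^2(u)\gamma_4(u)+9\sigma^6(u).$$

**Remark 1** The published theorem has $\omega(u)$ in place of $\omega_*(u)$. Since $\omega_*-\omega=3\sigma^2(3\sigma^4-2\gamma_4)$, it is correct under these conditions exactly when $\sigma^2(u)=0$ or the conditional kurtosis at $u$ is $3/2$.

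**Remark 2** We have made three readings of the published statement explicit.

- The point $u$ is interior, since $\mu_2$ and $\nu_0$ are the interior constants.
- The condition printed as $h_2=O_p(n^{-1/5})$ refers to a nonrandom sequence of that exact order. Fang and Yu use it in this sense when they infer $h_1^2+(nh_1)^{-1}=o(h_2^2)$.
- The compact support is an interval. For a compactly supported kernel this is immaterial, because only observations within $O(h_2)$ of $u$ enter (2.2).

## §4. Bandwidth Selection

Under the conditions of Theorem 3.1, the conditional mean squared error at $u$ is

$$\frac{h_2^4\mu_2^2}{4}[\gamma_3^{(2)}(u)]^2+\frac{\omega_*(u)\nu_0}{nh_2f(u)}+o_p(n^{-4/5}).$$

If $\gamma_3^{(2)}(u)\ne0$ and $\omega_*(u)>0$, its leading part is smallest at

$$h_2=n^{-1/5}\left[\frac{\nu_0\,\omega_*(u)}{\mu_2^2f(u)[\gamma_3^{(2)}(u)]^2}\right]^{1/5}.$$

## §5. Counterexamples

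Let $U$ be uniform on $[0,1]$ and let $X\sim N(0,1)$ be independent of $U$. Take the Epanechnikov kernel, $u=1/2$, $h_1=n^{-2/5}$ and $h_2=n^{-1/5}$. All six conditions of Fang and Yu hold, but

$$\omega(u)=15,\qquad \omega_*(u)=15-18+9=6.$$

Thus $nh_2\mathsf{Var}(\widehat\gamma_3(u)|\mathcal U)$ tends in probability to $6\nu_0$, not to the published $15\nu_0$. Both of their simulation models are affected: $\omega_*/\omega$ is $6/15$ for any nondegenerate normal law and $216/261$ for any exponential law.

The error occurs just after their equation (A.5). In the example above, their summands are

$$\psi_{ij}=K\Big(\frac{U_i-u}{h_2}\Big)K\Big(\frac{U_j-U_i}{h_1}\Big)\varepsilon_i^2\varepsilon_j,$$

and they bound $\mathsf E(\sum_{i\ne j}\psi_{ij})^2$ by $O(n^2h_1h_2)$. This omits the terms $\mathsf E\psi_{ij}\psi_{kj}\sim\nu_0h_1^2h_2$ with $i,j,k$ distinct. Their total is larger by a factor of order $nh_1$.

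## Appendix

We use two classical facts.

*Rosenthal's inequality* (Rosenthal (1970)). There is an absolute constant $C$ such that, for independent centred variables $\xi_j$,

$$\mathsf E\Big(\sum\xi_j\Big)^6\le C\Big\{\Big(\sum\mathsf E\xi_j^2\Big)^3+\sum\mathsf E\xi_j^6\Big\}.$$

*Approximate identities* (Folland (1999), Section 8.2). For a probability density $K$, convolution with $K_\lambda$ is a contraction of $L^2(\mathbb R)$, and $F*K_\lambda\to F$ in $L^2$ as $\lambda\to0$ for each $F\in L^2(\mathbb R)$.

**Proof of Theorem 3.1** Write $\|Z\|_p=\mathsf E(|Z|^p|\mathcal U)^{1/p}$. Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the centre of a fit. Given $\mathcal U$, the errors are independent and centred, and $\|\varepsilon_i\|_6\le C$ by (C4). Condition (C5) gives

$$\eta:=h_1+(nh_1)^{-1/2}=o(h_2),\qquad (nh_2)^{-1/2}\asymp h_2^2.$$

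Put $f_0=f(u)$ and $g=\sigma^2f/f_0$, with $f=g=0$ outside $I$. Then $g(u)=\sigma^2(u)$. Steps 1–3 prove that

$$\Big\|\widehat\gamma_3(u)-\sum_iw_iY_i\Big\|_2=o_p(h_2^2),\qquad Y_i=\varepsilon_i^3-3g(U_i)\varepsilon_i, \tag{A.1}$$

and Step 4 reads off the two moments.

*Step 1. The weights.* Let $(x,h)$ be any of the $n+1$ pairs $(U_i,h_1)$ and $(u,h_2)$. By (2.1),

$$S\,(a-1/f_0,\ b)^\tau=z:=(1-s_0/f_0,\ -s_1/f_0)^\tau. \tag{A.2}$$

Given $x$, each $s_r$ is a sum of independent terms. For $r\le2$ its mean is $\int t^rK(t)f(x+ht)\,\mathrm dt+O[(nh)^{-1}]$, where the error allows for the term $j=i$. For $r\le1$ its variance is at most $C/(nh)$. Since $u$ is interior, $|f(y)-f_0|\le C|y-u|$ for all real $y$. As $\int tK(t)\,\mathrm dt=0$, it follows that

$$\mathsf E(s_2|x)\le C,\qquad \mathsf E(|z|\mid x)\le C\{h+(nh)^{-1/2}+|x-u|\}. \tag{A.3}$$

Let $G$ be the event that $s_0\le C$ and $\lambda_{\min}(S)\ge c$ in all $n+1$ fits. We claim that $\mathsf P(G)\to1$ for suitable constants. Choose $T$ with $\int_0^TK>0$, and let $S^\circ\preceq S$ be the part of $S$ coming from the terms with $|t_j|\le T$. We have $x+hJ\subset I$ for $J=[0,T]$ or $J=[-T,0]$. Hence $\mathsf E(S^\circ|x)$ dominates one of the two fixed positive definite matrices

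$$\tfrac12\min_If\int_J(1,t)^\tau(1,t)K(t)\,\mathrm dt.$$

The summands of $s_0$ and of the entries of $S^\circ$ are bounded by $Ck_j$, and $\sum_j\mathsf E(k_j^p|x)\le C(nh)^{1-p}$ for $p=2,6$. By Rosenthal's inequality, these sums have sixth central moments at most $C(nh)^{-3}$ given $x$. Markov's inequality and a union bound give $\mathsf P(G^c)\le Cn(nh_1)^{-3}\to0$. The event $G$ depends only on $\mathcal U$, so conditional norms need only be bounded on $G$.

For the pair $(u,h_2)$, (A.2) and (A.3) now give $|a-1/f_0|+|b|=O_p(h_2)$. Therefore, with $\alpha=a$ and $\beta=b/h_2$,

$$w_i=n^{-1}K_{h_2}(U_i-u)\{\alpha+\beta(U_i-u)\},\qquad \alpha=1/f_0+o_p(1),\quad\beta=O_p(1). \tag{A.4}$$

*Step 2. Linearizing the cube.* Work on $G$ with the pair $(U_i,h_1)$, and put

$$d_i=\widehat m(U_i)-m(U_i),\qquad D_i=\frac1{f_0}\sum_jk_j\varepsilon_j,\qquad \rho_i=\|d_i-D_i\|_6.$$

Since $k_j\le C\eta^2$, Rosenthal's inequality gives, for any $\mathcal U$-measurable $v=(v_0,v_1)^\tau$,

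$$\Big\|\sum_jk_j(v_0+v_1t_j)\varepsilon_j\Big\|_6^2\le C\sum_jk_j^2(v_0+v_1t_j)^2\le C\eta^2\,v^\tau Sv.$$

Taking $v=(1/f_0,0)^\tau$ yields $\|D_i\|_6\le C\eta$. Taking $v=S^{-1}z$ yields $\|\sum_j\ell_j\varepsilon_j-D_i\|_6\le C\eta|z|$. For the rest of $d_i$, Taylor's formula, (2.1) and $h_1|t_j|\le C$ give

$$\Big|\sum_j\ell_jm(U_j)-m(U_i)\Big|\le Ch_1^2\sum_j|\ell_j|t_j^2\le C(h_1^2as_2+h_1|b|s_2).$$

Here $0<a\le C$, and $|b|s_2=a|s_1|\le C|z|$ by (2.1). Thus

$$\rho_i\le C(\eta^2s_2+\eta|z|). \tag{A.5}$$

Also $\sum_j|\ell_j|\le(s_0a)^{1/2}\le C$ by the Cauchy–Schwarz inequality, so $\|d_i\|_6\le C$ and $\rho_i\le C$.

Now expand the cubed residual:

$$(\varepsilon_i-d_i)^3=\varepsilon_i^3-3\varepsilon_i^2D_i+R_i,\qquad R_i=3\varepsilon_i^2(D_i-d_i)+d_i^2(3\varepsilon_i-d_i).$$

Hölder's inequality gives $\|R_i\|_2\le C(\rho_i+\|d_i\|_6^2)\le C(\rho_i+\eta^2)$. By (A.5) and (A.3),

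$$\mathsf E\Big[\frac{1_G}{n}\sum_iK_{h_2}(U_i-u)\|R_i\|_2\Big]\le C\eta\int K_{h_2}(x-u)(\eta+|x-u|)\,\mathrm dx\le C\eta(\eta+h_2)=o(h_2^2).$$

With (A.4), this shows that $\|\sum_iw_iR_i\|_2=o_p(h_2^2)$.

*Step 3. The double sum.* To prove (A.1), it remains to show that

$$\Big\|\sum_iw_i\{\varepsilon_i^2D_i-g(U_i)\varepsilon_i\}\Big\|_2=o_p(h_2^2).$$

By (A.4) it suffices to do so with $w_i$ replaced by $W(U_i)/n$, where $W(x)=K_{h_2}(x-u)(x-u)^r$ and $r=0$ or $1$. With $F=Wg$, the sum then equals $n^{-2}\sum_{i,j}H_{ij}$, where

$$H_{ij}=\{f_0^{-1}W(U_i)\varepsilon_i^2K_{h_1}(U_j-U_i)-F(U_j)\}\,\varepsilon_j.$$

Since $\|H_{ii}\|_2\le C|W(U_i)|/h_1$, the diagonal contributes $O_p[(nh_1)^{-1}]=o_p(h_2^2)$.

Let $i\ne j$ and $k\ne l$. If $j\notin\{k,l\}$ or $l\notin\{i,j\}$, some error appears in $H_{ij}H_{kl}$ only as a linear factor, so the product has mean zero. Two cases remain.

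- If $\{i,j\}=\{k,l\}$, the mean is at most $\mathsf EH_{12}^2\le C/(h_1h_2)$.
- If $j=l$ and $i\ne k$, the two factors are independent given $(X_j,U_j)$. Each has conditional mean $q(U_j)\varepsilon_j$, where $q=F*K_{h_1}-F$.

Counting these cases gives

$$\mathsf E\Big(n^{-2}\sum_{i\ne j}H_{ij}\Big)^2\le\frac{C}{nh_2}\Big\{\frac1{nh_1}+h_2\int q^2\Big\}. \tag{A.6}$$

The function $F_n(t)=h_2F(u+h_2t)$ is bounded in absolute value by $CK(t)$ and converges pointwise, hence in $L^2$, to a multiple of $K$. Since $h_1/h_2\to0$, the approximate identity property gives

$$h_2\int q^2=\int(F_n*K_{h_1/h_2}-F_n)^2\to0.$$

So (A.6) is $o(h_2^4)$, and Markov's inequality completes the proof of (A.1).

*Step 4. The two moments.* Let $M(t)$ be $t^2K(t)$ or $K^2(t)$, and let $\phi$ be continuous on $I$. Then

$$\frac1{nh_2}\sum_iM\Big(\frac{U_i-u}{h_2}\Big)\phi(U_i)=f_0\phi(u)\int M+o_p(1). \tag{A.7}$$

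Indeed, the mean converges by dominated convergence. The values of $M$ that occur are at most $Ch_2^{-2}$, so the variance is at most $C/(nh_2^3)\to0$.

Given $\mathcal U$, the $Y_i$ are independent, with means $\gamma_3(U_i)$ and variances $V(U_i)$. Here $V=\omega-6g\gamma_4+9g^2\sigma^2$ is continuous on $I$ and $V(u)=\omega_*(u)$. By (C4) we can write

$$\gamma_3(x)=\gamma_3(u)+\gamma_3'(u)(x-u)+(x-u)^2Q(x),$$

with $Q$ continuous and $Q(u)=\gamma_3^{(2)}(u)/2$. Apply (2.1), (A.4) and (A.7). The terms containing $\beta$ correspond to functions $\phi$ that vanish at $u$, so

$$\mathsf E\Big(\sum_iw_iY_i\Big|\mathcal U\Big)-\gamma_3(u)=\sum_iw_i(U_i-u)^2Q(U_i)=\frac{h_2^2\mu_2}{2}\gamma_3^{(2)}(u)+o_p(h_2^2),$$

$$\mathsf{Var}\Big(\sum_iw_iY_i\Big|\mathcal U\Big)=\sum_iw_i^2V(U_i)=\frac{\omega_*(u)\nu_0}{nh_2f_0}+o_p[(nh_2)^{-1}].$$

By (A.1), the conditional mean and standard deviation of $\widehat\gamma_3(u)$ differ from those of $\sum_iw_iY_i$ by $o_p(h_2^2)=o_p[(nh_2)^{-1/2}]$. This proves (3.1) and (3.2). □
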